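\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}

\title{On the Length of Sums of Even Powers\\ of Real Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every sum of squares in $\RR[x]$ is a sum of two squares. We prove that no bound of this kind holds for any larger even exponent $r$: \emph{the $r$-th Pythagoras number of $\RR[x]$ is infinite}. This settles the remaining, univariate case of a problem posed by Choi, Dai, Lam and Reznick in 1982. More precisely, the number of terms needed for sums of $r$-th powers of polynomials of degree $d$ lies between $(r/2-1)d+1$ and $rd+1$, and in a fixed number $n$ of variables it has order $(rd)^n$. The proof regards a sum of powers as a layer of a polynomial neural network, and compares dimensions in a limit where the neurons become rigid. We also determine all real algebraic sets whose ring of polynomial functions has finite $r$-th Pythagoras number.
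\end{abstract}

\section{Introduction}

Waring's problem in a commutative ring $A$ asks how far sums of $r$-th powers can be shortened. The \emph{length} of such a sum is the least number of $r$-th powers that add up to it, and the \emph{$r$-th Pythagoras number} $p_r(A)$ is the supremum of all lengths. Factoring over the complex numbers shows that $p_2(\RR[x])=2$. Choi, Dai, Lam and Reznick~\cite{CDLR} proved that $p_2(\RR[x,y])=\infty$, and asked what happens in polynomial rings for higher even exponents. Kowalczyk and Vill~\cite{KV} showed that $p_r(\RR[x_1,\ldots,x_n])=\infty$ for all even $r$ and all $n\ge2$. They left open the case $n=1$, $r\geq4$, and we know of no later solution.

We show that $p_r(\RR[x])=\infty$ for every even $r\ge4$, and that the maximal length grows linearly with the degree (Theorem~\ref{thm:main}). The approach resembles, and borrows terminology from, the work of Kileel, Trager and Bruna on polynomial neural networks~\cite{KTB}. They measure what an architecture can express by the \emph{dimension} of the image of its weights. They control this dimension through a \emph{rigidity} property of high powers, which leaves no freedom in the neurons except scaling and permutation. A sum of $w$ powers is a layer of width $w$, so one may hope to bound $w$ from below in the same way.

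A direct count gives nothing, because in one variable the sums of $r$ powers already form a set of full dimension. We therefore degenerate the layer, and count dimensions inside a linear subspace on which the limit is rigid. There each neuron contributes only one parameter, its scale, while the dimension of the subspace grows with the degree. A compactness argument carries the resulting bound back to ordinary polynomials.

The line turns out to be the basic obstruction on every real algebraic set $V$. Polynomials of large length can be transplanted to a smooth point of a surface, or to a real point at infinity of a curve that has no other kind of point at infinity. We prove that in all remaining cases the Pythagoras number of $V$ is finite (Theorem~\ref{thm:class}).

\subsection{Related work}

For squares, \cite{CDLR} proves finiteness for affine $\RR$-algebras of dimension one and for $\RR[[x,y]]$. It proves infiniteness for regular local rings of dimension at least three with formally real residue field. The length of a sum of squares of polynomials of degree $d$ in $n$ variables is $O(d^{n/2})$ for fixed $n$~\cite{CLR95}. Our results show that these two finiteness theorems and this growth rate all fail for $r\ge 4$. The closest earlier work is~\cite{KV}, which in addition to the case $n\geq2$ studies sums of fourth powers of binary quadratic forms in detail.

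Fields behave differently. Becker~\cite{Becker} used Hilbert's identities~\cite{Hilbert} to show that a field with finite $p_2$ has finite $p_r$ for all even $r$, and $p_4(\RR(x))\le6$ by~\cite{CLPR}. Complex coefficients also give bounds that do not depend on the degree~\cite{FOS}, and so do real coefficients with signs, by the doubling argument used in~\cite{KTB}.

Several of our tools are known. The rescaling of coefficients in Section~\ref{sec:limit} is a standard toric degeneration~\cite{GKZ}. Nonnegative forms with finitely many zeros are a classical source of lower bounds for sums of powers of \emph{linear} forms and for moment problems~\cite{Reznick,dDK}. The passage to local rings through initial forms, and the reduction of sums of squares on a curve to matrices over $\RR[z]$, follow~\cite{CDLR}. The importance of nonreal points at infinity was found by Scheiderer~\cite{Scheiderer}, in deciding when nonnegative functions on a curve are sums of squares.

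\paragraph{Main contributions.} For every even $r\ge4$, we establish the following.
\begin{itemize}
\item The number $p_r(K[x])$ is infinite for every formally real field $K$ (Corollary~\ref{cor:rings}). The same holds for $\RR[[x,y]]$ (Proposition~\ref{prop:local}).
\item The maximal length in degree $d\geq n$ is determined up to a factor that depends only on the number $n$ of variables. For $n=1$ the factor is less than four (Theorem~\ref{thm:main}).
\item The real algebraic sets with finite $r$-th Pythagoras number are classified, with no assumption of smoothness or irreducibility (Theorem~\ref{thm:class}).
\end{itemize}

\paragraph{Notation.} Unless stated otherwise, $r=2s$ with $s\ge2$. The space of real polynomials of degree at most $d$ in $x=(x_1,\ldots,x_n)$ is $\RR[x]_{\le d}$. A field is \emph{formally real} if $-1$ is not a sum of squares in it. For an algebraic set $V\subset\RR^n$, we write $\mathcal P(V)$ for the ring of polynomial functions $V\to\RR$.

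\section{Basic setup}

Fix $n$, $d$ and $r$. A \emph{positive layer of width $w$} is the map
\begin{equation}\label{eq:layer}
(\RR[x]_{\le d})^w\longrightarrow\RR[x]_{\le rd},\qquad (g_1,\ldots,g_w)\longmapsto g_1^r+\cdots+g_w^r .
\end{equation}
We call the $g_i$ its \emph{neurons}. Following~\cite{KTB}, we call its image $\F_w$ the \emph{functional space}. The union $\F_\infty$ of all $\F_w$ is a convex cone.

\begin{remark}[No cancellation]\label{rem:cancel}
If $v$ is a discrete valuation with formally real residue field, then $v(\sum_i g_i^r)=r\min_i v(g_i)$. To see this, divide by a term of least valuation and reduce. We use this for the total degree and the partial degrees of polynomials over a formally real field, and for the order at a real point of a nonsingular curve. In particular, $\F_\infty$ contains every sum of $r$-th powers of degree at most $rd$, and neurons of higher degree never help to shorten it.
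\end{remark}

\subsection{Examples}

\begin{example}
For $r=2$, the neurons can be mixed by any orthogonal matrix without changing the output. For instance, $1+x^2=(\cos\theta+x\sin\theta)^2+(\sin\theta-x\cos\theta)^2$ for all $\theta$.
\end{example}

\begin{example}\label{ex:rigid}
For $r=4$, suppose that $1+x^4=\sum_{i=1}^w(a_i+b_ix)^4$. The coefficient of $x^2$ gives $\sum_i a_i^2b_i^2=0$. Each neuron is thus a multiple of $1$ or of $x$, however large $w$ may be.
\end{example}

Our construction imposes the constraint of Example~\ref{ex:rigid} on all pairs of consecutive coefficients at once.

\subsection{Objectives}

\begin{definition}
The width $w$ is \emph{filling} if $\F_w=\F_\infty$. The least filling width is denoted by $P_r(n,d)$.
\end{definition}

By Remark~\ref{rem:cancel}, we have $p_r(\RR[x_1,\ldots,x_n])=\sup_d P_r(n,d)$. Our first aim is to find the growth of $P_r(n,d)$. Standard facts leave a wide range of possibilities.

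\begin{proposition}\label{prop:basic}
We have $P_r(n,d)\le\binom{n+rd}{n}$. For $w\ge r^n$, the set $\F_w$ is Zariski dense in $\RR[x]_{\le rd}$.
\end{proposition}

The second statement explains why the dimension of $\F_w$ itself cannot give a lower bound that grows with $d$.

\section{Dimensions in a degenerate layer}

\subsection{The limit map}\label{sec:limit}

Fix $e\ge1$, and set $\Lambda=\{0,\ldots,e\}^n$ and $\Gamma=\{0,\ldots,re\}^n$. An \emph{edge} is a pair $(\alpha,\beta)$ in $\Lambda$ such that $\beta-\alpha$ is a standard basis vector. For $a\in\RR^\Lambda$ and $t>0$, put
\[
g_{a,t}(x)=\sum_{\alpha\in\Lambda}a_\alpha\, t^{\alpha_1^2+\cdots+\alpha_n^2}\,x^\alpha .
\]
For fixed $t$, these are all the polynomials of degree at most $e$ in each variable. Let $q(k)$ be the minimum of $j_1^2+\cdots+j_r^2$ over integers $0\le j_\nu\le e$ with sum $k$. We can then write
\begin{equation}\label{eq:phi}
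g_{a,t}^{\,r}=\sum_{\gamma\in\Gamma}t^{q(\gamma_1)+\cdots+q(\gamma_n)}\,\varphi_t(a)_\gamma\,x^\gamma ,
\end{equation}
where each $\varphi_t(a)_\gamma$ is a polynomial in $(t,a)$, homogeneous of degree $r$ in $a$. The map $\varphi_t:\RR^\Lambda\to\RR^\Gamma$ is therefore defined at $t=0$ too. The rescaled functional spaces are
\[
\G_w(t)=\{\varphi_t(b_1)+\cdots+\varphi_t(b_w)\,:\,b_i\in\RR^\Lambda\},\qquad t\ge0 .
\]

\begin{lemma}[Edge coordinates]\label{lem:edge}
For every edge $(\alpha,\beta)$ and $0\le m\le r$,
\[
\varphi_0(a)_{(r-m)\alpha+m\beta}=\binom rm a_\alpha^{r-m}a_\beta^m .
\]
\end{lemma}

\begin{lemma}[Passing to the limit]\label{lem:limit}
If $t_\nu\to0$, $y_\nu\in\G_w(t_\nu)$ and $y_\nu\to y$, then $y\in\G_w(0)$.
\end{lemma}

\subsection{A rigid subspace}

Consider the finite set of integer vectors
\[
\Omega=\{a\in\RR^\Lambda\,:\,a_0=1,\ \ a_\beta\in\{a_\alpha,2a_\alpha,\ldots,sa_\alpha\}\text{ for every edge }(\alpha,\beta)\},
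\]
and let $E\subset\RR^\Gamma$ be the linear span of $\varphi_0(\Omega)$.

\begin{lemma}[Rigidity]\label{lem:rigid}
If $\varphi_0(b_1)+\cdots+\varphi_0(b_w)\in E$, then each $b_i$ is a real multiple of an element of $\Omega$. Hence $\G_w(0)\cap E$ lies in a finite union of linear subspaces of $E$ of dimension at most $w$.
\end{lemma}

\begin{lemma}[Size of the subspace]\label{lem:dim}
We have $\dim E\ge((s-1)e+1)^n$.
\end{lemma}

Together, these lemmas say that the limit layer cannot cover the cone generated by $\varphi_0(\Omega)$ unless its width is at least $((s-1)e+1)^n$. For squares, where $s=1$, this bound is trivial, as it must be.

\section{General results}

We begin with polynomial rings.

\begin{theorem}[Filling widths]\label{thm:main}
Let $r=2s\ge4$ and $n,e\ge1$. There is a sum of $r$-th powers of polynomials in $\ZZ[x_1,\ldots,x_n]$, each of degree at most $e$ in every variable, whose length in $\RR[x_1,\ldots,x_n]$ is at least $((s-1)e+1)^n$. Consequently,
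\[
\Big(\frac r2-1\Big)d+1\;\le\;P_r(1,d)\;\le\;rd+1\qquad(d\ge1),
\]
and $(rd/8n)^n\le P_r(n,d)\le(rd+1)^n$ for all $d\ge n$.
\end{theorem}

\begin{corollary}\label{cor:rings}
If a commutative ring $A$ has a homomorphism to a formally real field, then $p_r(A[x])=\infty$ for all even $r\ge4$. In particular, $p_r(\RR[x])=\infty$.
\end{corollary}

After homogenization, the same polynomials give a local statement.

\begin{proposition}[Local rings]\label{prop:local}
Let $\mathcal O$ be a regular local ring of dimension at least two with formally real residue field. Suppose that the image of a ring homomorphism $A\to\mathcal O$ contains two members of a regular system of parameters. Then $p_r(A)=\infty$ for all even $r\ge4$.
\end{proposition}

This applies to $\mathcal O$ itself. Through Taylor expansion, it also applies to the rings of Nash, analytic and smooth functions on $\RR^2$.

We turn to curves. An irreducible algebraic set $C\subset\RR^n$ of dimension one has a nonsingular projective model $X$ over $\RR$. The \emph{points at infinity} of $C$ are the closed points of $X$ at which some element of $\mathcal P(C)$ has a pole. Such a point is \emph{real} if its residue field is $\RR$.

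\begin{proposition}[Real points at infinity]\label{prop:infinite}
If all points at infinity of $C$ are real, then $p_r(\mathcal P(C))=\infty$ for all even $r\ge4$.
\end{proposition}

At a nonreal point, poles can cancel, so neurons of arbitrarily high degree become available. To exploit this, let $Y$ be a nonsingular affine curve over $\RR$, possibly disconnected, such that $Y(\RR)$ is compact. Its coordinate ring $B$ is a finite product of Dedekind domains. Let $L$ be an invertible fractional ideal of $B$, and let $k$ be even. We call $f\in L^k$ \emph{positive in $L^k$} if $(f/l^k)(y)>0$ for every $y\in Y(\RR)$, where $l$ generates $L$ at $y$.

\begin{proposition}[Bounded width]\label{prop:positive}
There is a number $W=W(Y,r)$ such that, for every invertible fractional ideal $L$, every positive element of $L^r$ is a sum of $W$ $r$-th powers of elements of $L$.
\end{proposition}

A correction at the singular points now gives the complete picture.

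\begin{theorem}[Classification]\label{thm:class}
Let $V\subset\RR^n$ be a nonempty algebraic set, and let $r\ge4$ be even. Then $p_r(\mathcal P(V))$ is finite if and only if $\dim V\le1$ and every one-dimensional irreducible component of $V$ has a nonreal point at infinity.
\end{theorem}

For example, $p_r$ is finite on the circle and on the unbounded curve $x^3+y^3=1$. It is infinite on the hyperbola, on the cubics $y^2=x^3$ and $y^2=x^3+x$, and on the two-dimensional sphere.

\section{Conclusion}

For even exponents above two, a positive layer reaches full dimension at a width independent of the degree. In a fixed number of variables, however, it becomes filling only at a width comparable to the dimension of the whole ambient space. A dimension count still detects this, once it is made on a subspace where the neurons are rigid.

Two quantitative questions remain. We have not determined the exact growth of $P_r(1,d)$, whose slope our bounds place between $r/2-1$ and $r$. Also, the bound in Proposition~\ref{prop:positive} depends on the curve, and we have not tried to find its best value, even for the circle.

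\appendix
\section{Technical proofs}

We use Carath\'eodory's theorem in the following form: a nonnegative combination of vectors in a real space of dimension $N$ is a nonnegative combination of at most $N$ of them. Nonnegative coefficients can always be absorbed into $r$-th powers.

\begin{proof}[\bf Proof of Proposition~\ref{prop:basic}]
The first statement is Carath\'eodory's theorem in $\RR[x]_{\le rd}$. By~\cite[Theorem 4]{FOS}, a general complex form of degree $rd$ in $n+1$ variables is a sum of at most $r^n$ $r$-th powers of forms of degree $d$. So the complexification of~\eqref{eq:layer} is dominant for $w\ge r^n$. The second statement follows because real weights are Zariski dense among complex weights.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:edge}]
If $j\ge j'+2$, replacing $(j,j')$ by $(j-1,j'+1)$ lowers $j^2+j'^2$. Hence an $r$-tuple with sum $k$ attains $q(k)$ exactly when its entries differ by at most one.

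By~\eqref{eq:phi}, $\varphi_0(a)_\gamma$ is the sum of the products $a_{\alpha^{(1)}}\cdots a_{\alpha^{(r)}}$ over the tuples in $\Lambda^r$ that have sum $\gamma$ and attain this minimum in every coordinate. Take $\gamma=(r-m)\alpha+m\beta$. In a coordinate where $\alpha$ and $\beta$ agree, all the $\alpha^{(\nu)}$ must agree with them. In the remaining coordinate, $m$ of them agree with $\beta$ and the others with $\alpha$. There are $\binom rm$ such tuples.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:limit}]
Let $\sigma(y)=\sum_{\alpha\in\Lambda}y_{r\alpha}$. Lemma~\ref{lem:edge} gives $\sigma(\varphi_0(a))=\sum_\alpha a_\alpha^r$. By homogeneity and compactness of the unit sphere, for all sufficiently small $t$ we have
\[
\sigma(\varphi_t(a))\ge\tfrac12\sum_\alpha a_\alpha^r\qquad\text{for all }a\in\RR^\Lambda .
\]
Write $y_\nu=\sum_{i=1}^w\varphi_{t_\nu}(b_{i,\nu})$. Since $\sigma(y_\nu)$ is bounded, so are the $b_{i,\nu}$. Along a subsequence they converge to vectors $b_i$, and then $y=\sum_i\varphi_0(b_i)$.
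\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:rigid}]
The binary form $H(u,v)=\prod_{k=1}^s(v-ku)^2$ is nonnegative and has degree $r$. Fix an edge $(\alpha,\beta)$. By Lemma~\ref{lem:edge}, there is a linear functional $\lambda$ on $\RR^\Gamma$ with $\lambda(\varphi_0(a))=H(a_\alpha,a_\beta)$ for all $a$. It vanishes on $\varphi_0(\Omega)$, and hence on $E$. Therefore
\[
\sum_{i=1}^wH(b_{i,\alpha},b_{i,\beta})=0 ,
\]
and every term is zero. So for each $i$ and each edge, $b_{i,\beta}=k\,b_{i,\alpha}$ for some $k\in\{1,\ldots,s\}$.

Every point of $\Lambda$ is reached from $0$ along edges. Thus $b_i=0$ if $b_{i,0}=0$, and otherwise $b_i/b_{i,0}\in\Omega$. By homogeneity, $\sum_i\varphi_0(b_i)$ lies in the span of at most $w$ members of the finite set $\varphi_0(\Omega)$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:dim}]
First let $n=1$, and write $\Omega_1$ and $E_1$ for $\Omega$ and $E$. The elements of $\Omega_1$ are given by $a_j=k_1\cdots k_j$ with $(k_1,\ldots,k_e)\in\{1,\ldots,s\}^e$. By Lemma~\ref{lem:edge}, the coordinates of $\varphi_0(a)$ include nonzero constant multiples of the functions
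\[
1\qquad\text{and}\qquad(k_1\cdots k_j)^r\,k_{j+1}^m\quad(0\le j<e,\ 1\le m\le s-1).
\]
We claim that these $(s-1)e+1$ functions on $\{1,\ldots,s\}^e$ are linearly independent. A nontrivial relation must involve a function other than $1$. Take the largest $j$ that occurs, and set $k_1=\cdots=k_j=1$. The relation becomes a nonconstant polynomial in $k_{j+1}$ of degree at most $s-1$ with $s$ roots, which is impossible. Hence $\dim E_1\ge(s-1)e+1$.

For general $n$, take $a^{(1)},\ldots,a^{(n)}\in\Omega_1$ and put $a=a^{(1)}\otimes\cdots\otimes a^{(n)}$. Then $a\in\Omega$ and $g_{a,t}(x)=\prod_l g_{a^{(l)},t}(x_l)$. By~\eqref{eq:phi}, $\varphi_t(a)=\bigotimes_l\varphi_t(a^{(l)})$ for $t>0$, and so also for $t=0$. Thus $E$ contains $E_1^{\otimes n}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Let $w=\dim E-1$. By Lemma~\ref{lem:rigid}, there are nonzero linear functionals $\lambda_1,\ldots,\lambda_N$ on $E$ whose kernels cover $\G_w(0)\cap E$. Since $\varphi_0(\Omega)$ spans $E$, each expression $\lambda_j(\sum_{a\in\Omega}c_a^r\varphi_0(a))$ is a nonzero polynomial in the variables $c_a$. Choose positive integers $c_a$ at which none of these polynomials vanishes, and put
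\[
y(t)=\sum_{a\in\Omega}c_a^r\,\varphi_t(a).
\]
Then $y(0)\notin\G_w(0)$. By Lemma~\ref{lem:limit}, there is a positive integer $T$ such that $y(t)\notin\G_w(t)$ for $t=1/T$. For this $t$, define
\[
f=\sum_{a\in\Omega}\big(c_a\,T^{ne^2}g_{a,t}\big)^r .
\]
The polynomials in parentheses have integer coefficients and degree at most $e$ in each variable.

Suppose that $f=h_1^r+\cdots+h_w^r$ with real polynomials $h_i$. By Remark~\ref{rem:cancel}, each $h_i$ has degree at most $e$ in each variable. So $h_i=T^{ne^2}g_{b_i,t}$ for some $b_i\in\RR^\Lambda$. Comparing coefficients through~\eqref{eq:phi} gives $y(t)=\sum_i\varphi_t(b_i)$, a contradiction. The length of $f$ is therefore at least $\dim E$, and Lemma~\ref{lem:dim} gives the first statement.

For the lower bounds on $P_r(n,d)$, take $e=\lfloor d/n\rfloor$. When $d\ge n$ we have $e\ge d/2n$, and always $s-1\ge r/4$. The upper bounds follow from Proposition~\ref{prop:basic}.
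\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:rings}]
Given $w$, take $f\in\ZZ[x]$ from Theorem~\ref{thm:main} with $n=1$ and $e=w$. Its image in $A[x]$ is a sum of $r$-th powers. If it had length at most $w$, it would have length at most $w$ in $R[x]$ for some real closed field $R$. By Remark~\ref{rem:cancel}, the neurons would have degree at most $e$. Their coefficients would thus solve a finite system of polynomial equations over $\ZZ$. By the Tarski--Seidenberg principle~\cite{BCR}, such a system is solvable in $R$ only if it is solvable in $\RR$. This contradicts the choice of $f$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:local}]
Let $K$ be the residue field, and let $u,v\in A$ map to the two parameters. Given $w$, take $f=\sum_j g_j^r$ as in the preceding proof, with $g_j\in\ZZ[x]$ of degree at most $e$. That proof shows that $f$ has length greater than $w$ in $K[x]$. Let $G_j$ be the homogenization of $g_j$ in degree $e$, and let $F=\sum_jG_j^r$. Then $F(u,v)$ is a sum of $r$-th powers in $A$.

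Suppose that its image in $\mathcal O$ equals $h_1^r+\cdots+h_w^r$. The associated graded ring of $\mathcal O$ is a polynomial ring $K[U,V,\ldots]$, in which the initial form of this image is $F(U,V)\neq 0$. A sum of $r$-th powers of nonzero elements of this polynomial ring is nonzero. So $F(U,V)$ is the sum of the $r$-th powers of the initial forms of those $h_i$ that have least order. Set $U=x$, $V=1$, and all other variables to $0$. This gives $f$ length at most $w$ in $K[x]$, a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:infinite}]
Let $A=\mathcal P(C)$, and let $S\subset X$ be the set of points at infinity. The normalization $\tilde A$ is the ring of regular functions on $X\setminus S$. The conductor is a nonzero ideal of $\tilde A$ contained in $A$, and it defines an effective divisor $Z$ on $X\setminus S$.

Fix $P\in S$ and a rational function $u$ with a simple pole at $P$. For large real $\tau$, let $P(\tau)$ be the unique real point near $P$ at which $u=\tau$. Call a rational function $h$ \emph{monic of order $m$} if $h/u^m$ takes the value $1$ at $P$. In that case
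\begin{equation}\label{eq:blow}
\varepsilon^m\,h(P(x/\varepsilon))\longrightarrow x^m\qquad\text{as }\varepsilon\to0^+,\text{ for each }x>0 .
\end{equation}
By Riemann--Roch, there is $j_0\geq0$ such that, for each $j\ge j_0$, the space $H^0(X,\mathcal O(jP-Z))$ contains a monic function $z_j$ of order $j$. These functions lie in the conductor, and so in $A$.

Assume that $p_r(A)\le w$. By Theorem~\ref{thm:main}, choose $f=\sum_k g_k^r\in\RR[x]$ of length greater than $w$, where $g_k=\sum_{j=0}^ec_{kj}x^j$. Put $M=j_0+e$ and
\[
f_\varepsilon=\sum_k\Big(\sum_{j=0}^ec_{kj}\,\varepsilon^{j_0+j}z_{j_0+j}\Big)^r\in A .
\]
By~\eqref{eq:blow}, $f_\varepsilon(P(x/\varepsilon))\to x^{rj_0}f(x)$ for $x>0$. By assumption, $f_\varepsilon=\sum_{i=1}^wh_{i,\varepsilon}^r$ with $h_{i,\varepsilon}\in A$. \emph{All points of $S$ are real}, so Remark~\ref{rem:cancel} shows that $h_{i,\varepsilon}\in H^0(X,\mathcal O(MP))$.

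This space has a basis $(v_m)_{m\in I}$, where $I\subset\{0,\ldots,M\}$ and $v_m$ is monic of order $m$. Write
\[
h_{i,\varepsilon}=\sum_{m\in I}b_{i,m}(\varepsilon)\,\varepsilon^mv_m .
\]
The values $h_{i,\varepsilon}(P(x/\varepsilon))$ for $x=1,\ldots,M+1$ stay bounded as $\varepsilon\to0$, because the sums of their $r$-th powers converge. By~\eqref{eq:blow}, the matrix that takes $(b_{i,m}(\varepsilon))_m$ to these values tends to the matrix $(x^m)$, which has full column rank. So the $b_{i,m}(\varepsilon)$ are bounded.

Passing to a convergent subsequence, we obtain $H_1,\ldots,H_w\in\RR[x]$ with $\sum_iH_i^r=x^{rj_0}f$ for $x>0$, and hence identically. Remark~\ref{rem:cancel} at $x=0$ shows that $x^{j_0}$ divides each $H_i$. Thus $f$ has length at most $w$, a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:positive}]
We use two published theorems.
\begin{itemize}
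\item[(a)] If a finitely generated $\RR$-algebra has a compact set of real points, then every element that is strictly positive on this set is a sum of squares~\cite{Schmudgen}.
\item[(b)] A symmetric $k\times k$ matrix over $\RR[z]$ that is positive semidefinite for all real $z$ equals $N^TN$ for some $2k\times k$ matrix $N$ over $\RR[z]$ (Jakubovi\v{c}; see~\cite{CLR80}).
\end{itemize}
A finitely generated projective $B$-module defines a real vector bundle on $Y(\RR)$. The module is uniformly dense in the continuous sections of this bundle. For free modules this is the Stone--Weierstrass theorem, and it passes to direct summands. Also, $B$-linear maps between such modules preserve uniform convergence. Finally, recall that $L$ can be generated by two elements $l_1,l_2$.

\smallskip
\emph{Step 1: squares.} By Noether normalization, $B$ is generated by finitely many elements, say $\mu$, as a module over a subring $\RR[z]$. We claim that every positive $Q\in L^2$ is a sum of $4\mu$ squares of elements of $L$.

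Put $l_3=l_1+l_2$. The map $\Theta:B^3\to L^2$, $c\mapsto\sum_j c_jl_j^2$, is surjective, so it has a $B$-linear right inverse $\Theta'$. Let $c^*$ be the triple whose entries all equal the positive continuous function $Q/(l_1^2+l_2^2+l_3^2)$. Then $\Theta c^*=Q$ on $Y(\RR)$. If $\tilde c\in B^3$ is close enough to $c^*$, then $c=\tilde c+\Theta'(Q-\Theta\tilde c)$ has strictly positive entries and satisfies $\Theta c=Q$. By (a), $Q$ is a sum of squares of elements of $L$.

Now $L$ is generated over $\RR[z]$ by the entries of a vector $\mathbf v$ of length $2\mu$. Expanding the squares gives $Q=\mathbf v^TG\mathbf v$, where the matrix $G$ over $\RR[z]$ is positive semidefinite for all real $z$. The claim follows from (b).

\smallskip
\emph{Step 2: a perturbed Hilbert identity.} Let $m=4\mu+4$. In the space of real forms of degree $r$ in $\xi_1,\ldots,\xi_m$, let $\mathcal K$ be the convex cone generated by the $r$-th powers of linear forms. By rotation invariance, $(\xi_1^2+\cdots+\xi_m^2)^s$ is a positive multiple of $\int_{S^{m-1}}\langle\omega,\xi\rangle^r\,d\omega$.

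Powers of linear forms span the space. So a nonzero linear functional that is nonnegative on $\mathcal K$ is strictly positive on this integral. Hence $(\sum_j\xi_j^2)^s$ is an interior point of $\mathcal K$. By Carath\'eodory's theorem, there are $\eta>0$ and real linear forms $\ell_1,\ldots,\ell_W$, with $W=\binom{m+r-1}{r}$, such that
\begin{equation}\label{eq:hilbert}
(\xi_1^2+\cdots+\xi_m^2)^s+\eta\,(\xi_1^{r-1}\xi_3+\xi_2^{r-1}\xi_4)=\sum_{i=1}^W\ell_i(\xi)^r .
\end{equation}

\smallskip
\emph{Step 3: substitution.} Let $f\in L^r$ be positive. Let $f^{1/s}$ be the positive continuous section of $L^2$ whose $s$-th power is $f$. After scaling $l_1,l_2$ by a small nonzero constant, we may assume that $l_1^2+l_2^2<f^{1/s}$ on $Y(\RR)$. The map
\[
\Psi:L\oplus L\to L^r,\qquad(u_1,u_2)\mapsto\eta\,(l_1^{r-1}u_1+l_2^{r-1}u_2)
\]
is surjective, since at each closed point one of $l_1,l_2$ generates $L$. Let $\Psi'$ be a $B$-linear right inverse.

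For $Q\in L^2$, put $(u_1,u_2)=\Psi'(f-Q^s)$. As $Q$ tends uniformly to $f^{1/s}$, both $u_1$ and $u_2$ tend uniformly to $0$. We can therefore choose $Q$ so that $Q-l_1^2-l_2^2-u_1^2-u_2^2$ is positive in $L^2$. By Step 1, this difference equals $\xi_5^2+\cdots+\xi_m^2$ with $\xi_j\in L$. Substitute these elements, together with $(\xi_1,\ldots,\xi_4)=(l_1,l_2,u_1,u_2)$, into~\eqref{eq:hilbert}. The left side becomes $Q^s+\Psi(u_1,u_2)=f$, and each $\ell_i(\xi)$ lies in $L$. The number $W$ depends only on $\mu$ and $r$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:class}]
Sums of $r$-th powers lift along surjections of rings. So $p_r(\mathcal P(V))\ge p_r(\mathcal P(C))$ for every irreducible component $C$ of $V$. An irreducible real algebraic set has a nonsingular point~\cite[Section 3.3]{BCR}, where the local ring is regular of dimension $\dim C$ with residue field $\RR$. If $\dim C\ge2$, Proposition~\ref{prop:local} applies. If $C$ is a curve with only real points at infinity, Proposition~\ref{prop:infinite} applies. The stated conditions are thus necessary.

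Conversely, assume that they hold, and put $A=\mathcal P(V)$. A zero-dimensional irreducible component contributes a direct factor $\RR$ to $A$, so we may assume that all components are curves.

Let $X$ be the disjoint union of their nonsingular projective models, and let $Y$ be $X$ with the nonreal points at infinity removed. Each component loses a point, so $Y$ is affine. The set $Y(\RR)=X(\RR)$ is compact. The spectrum of the normalization $\tilde A$ is open in $Y$, so the coordinate ring $B$ of $Y$ is contained in $\tilde A$. The conductor of $A$ in $\tilde A$ defines a finite subscheme $Z$ of $Y$. Its ideal $J\subset B$ satisfies $J\tilde A\subset A$. Put $\delta=\dim_\RR B/J$.

Let $f=\sum_i g_i^r$ be nonzero, with $g_i\in A$, and let $L=\sum_iBg_i\subset\tilde A$. Then
\begin{equation}\label{eq:JL}
JL\subset A .
\end{equation}
All elements of $L$ vanish on those components of $Y$ where every $g_i$ vanishes identically. We discard these components and keep the notation $Y,B,J,Z$. Only finitely many curves $Y$ arise in this way, so one constant $W$ in Proposition~\ref{prop:positive} serves for all of them. Now $L$ is invertible. At each point one of the $g_i$ generates $L$, so $f$ is positive in $L^r$.

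We will find $h_1,\ldots,h_k\in A\cap L$, with $k\le2\delta$, such that $f-\sum_jh_j^r$ is a positive element of $(JL)^r$. Proposition~\ref{prop:positive} and~\eqref{eq:JL} then give $p_r(A)\le2\delta+W$. If $Z$ is empty we can take $k=0$, so assume that it is not.

\smallskip
\emph{Step 1: matching $f$ on $Z$.} For each of the at most $\delta$ points of $Z$, select an index $i$ such that $g_i$ generates $L$ there. Let $I$ be the set of selected indices. Apply Carath\'eodory's theorem to the nonnegative combination $f-\frac12\sum_{i\in I}g_i^r$ of the $g_i^r$, in the space $L^r/JL^r$ of dimension at most $\delta$. Adding back the selected terms, we get real multiples $h_1,\ldots,h_k$ of the $g_i$, with $k\le2\delta$, such that
\[
f\equiv\sum_jh_j^r\pmod{JL^r},
\]
and at each point of $Z$ some $h_j$ generates $L$. By~\eqref{eq:JL}, the $h_j$ stay in $A$ if we change them by elements of $JL$. We make only such changes below.

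\smallskip
\emph{Step 2: positivity near $Z$.} Choose $v\in JL$ that generates $JL$ at every point of $Z$. The ring $B/J^{r+1}$ is a product of Artinian local rings, one for each point of $Z$. Over each factor, pick an $h_j$ that generates $L$, and write
\[
f-v^r-\sum_ih_i^r=\zeta h_j^r
\]
with $\zeta$ in the image of $J$. Since $\zeta$ is nilpotent, the binomial series defines $(1+\zeta)^{1/r}$. Multiply $h_j$ by it over this factor. After lifting back to $L$, we have
\begin{equation}\label{eq:jet}
f-\sum_jh_j^r\equiv v^r\pmod{J^{r+1}L^r}.
\end{equation}
The left side therefore lies in $(JL)^r$, and its quotient by $v^r$ equals $1$ at each point of $Z$. So it is positive as a section of $(JL)^r$ on an open neighborhood $U$ of $Z(\RR)$ in $Y(\RR)$.

\smallskip
\emph{Step 3: positivity everywhere.} Let $\rho$ be the sum of the squares of a finite set of generators of $J^{r+1}$, scaled by a positive constant so that $\rho\le1$ on $Y(\RR)$. Then $\rho>0$ on $Y(\RR)\setminus Z(\RR)$. Replace each $h_j$ by $(1-\rho)^Nh_j$ for a large integer $N$. This preserves~\eqref{eq:jet}, and with it positivity at the points of $Z(\RR)$.

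Away from $Z$, the ideals $JL$ and $L$ agree, and so do the two notions of positivity. On $U\setminus Z(\RR)$, the remainder $f-\sum_jh_j^r$ can only increase, so it stays positive. On the compact set $Y(\RR)\setminus U$, it tends uniformly to $f$ as $N\to\infty$. For large $N$ it is thus positive in $(JL)^r$, as required.
\end{proof}

\end{document}
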